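# The Price of One Model for Many Foci

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The focussed information criterion chooses a separate model for each parameter of interest. We ask what is lost when one model must serve a whole class of such parameters, and answer the question for every class, in the Gaussian limit experiment of Claeskens and Hjort (2003). Consider selectors that keep the narrow model with probability at least $1-\alpha$ when it is true, where $\alpha\le0.158$. Their smallest worst-case risk over the class equals, up to universal constants, an *overlap index* defined through inner products alone. As $\alpha\to0$ the risk lies between $1-o(1)$ and $2+o(1)$ times the index, uniformly in the class and the dimension, and the constant 2 cannot be lowered. Up to a squared logarithm of the dimension, the index also governs averaging and shrinkage estimators that improve every linear focus by a fixed fraction at the narrow model.

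The main step is a converse to the second moment method. For any compact set of alternatives in Gaussian noise, that method finds the signal strength needed for a level $\alpha$ test with power one half, within a factor which tends to $\sqrt2$ as $\alpha\to0$.

KEY WORDS: *Ehrhard's inequality, focussed information criterion, minimax risk, model averaging, second moment method, signal detection*

## 1. Introduction and summary

A data set is usually asked several questions. The AIC and the BIC answer all of them from one selected model, while the FIC of Claeskens and Hjort (2003) lets the model change with the question. The case for the FIC rests on the contention that insisting on one model is a real restriction. This is not obvious, since a single selector could be designed with all the intended questions in mind. Whether such a design can succeed must depend on the questions, and this article determines how.

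*1.1. Earlier work.* Hjort and Claeskens (2003) give the limiting risk of estimators after selection or averaging, and Claeskens and Hjort (2026) survey later work on the FIC. For one focus, the conflict between doing well at a narrow model and keeping the maximal risk low is well understood. See Hodges and Lehmann (1952), Bickel (1984), Brown and Low (1996), Yang (2005) and Armstrong, Kline and Sun (2024).

For many foci, Efron and Morris (1971) protect individual coordinates by limited translation. Bickel and Ritov (2003) show that a rate-optimal function estimator can be plugged efficiently into some classes of functionals, but not into very large ones. Cai, Low and Zhao (2007) compare global and pointwise risks, and Derumigny and Schmidt-Hieber (2023) bound the bias of estimators with small variance.

Our analysis passes through signal detection, where the standard lower bound uses the second moment of a mixture likelihood ratio (Baraud, 2002; Ingster and Suslina, 2003). Matching tests have been constructed problem by problem; Addario-Berry, Broutin, Devroye and Lugosi (2010) treat many examples. In several spiked models the bound misses the threshold by a factor $\sqrt2$ (Banks, Moore, Vershynin, Verzelen and Xu, 2018; Perry, Wein and Bandeira, 2020). The same factor separates square integrability from non-degeneracy in Kahane's (1985) multiplicative chaos with logarithmic kernels, and Shamov (2016) obtains polynomial moment bounds for general kernels. We know of no earlier proof that the loss is of this size at worst, whatever the alternatives.

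*1.2. The overlap index and the present paper.* Section 2 formulates the problem. Section 3 defines the index and states the two main results: the characterisation of the price of one model, and the converse to the second moment method.

Section 4 evaluates the index. It has order $\log m$ for $m$ orthogonal foci, and order $\sqrt q$ for all foci in a model with $q$ optional parameters. For the values of a distribution function it stays bounded as $q$ grows.

Section 5 extends the conclusions to averaging and shrinkage, to a small number of selected models, and to long lists of candidates. The three numbered results are proved in Section 6.

## 2. Selectors and foci in the limit experiment

*2.1. The limit experiment.* We use the framework of Claeskens and Hjort (2003, Sections 2 and 6). Data come from $f(y,\theta_0,\gamma_0+\delta/\sqrt n)$. The parameter $\theta$ belongs to every model, while the $q$ components of $\gamma$ are optional. Let $J$ be the information matrix and $K$ the $\gamma$ block of its inverse. After standardisation, the large-sample information about $\delta$ is one observation
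$$Z\sim{\rm N}_q(a,I),\qquad a=K^{-1/2}\delta .$$
A smooth focus parameter $\mu(\theta,\gamma)$ is represented by the vector
$$w=K^{1/2}\big(J_{10}J_{00}^{-1}\tfrac{\partial\mu}{\partial\theta}-\tfrac{\partial\mu}{\partial\gamma}\big).$$
A submodel $S$ is represented by an orthogonal projection $H_S$. This is $0$ for the narrow model $S=\emptyset$ and $I$ for the wide model.

Averaging the submodel estimators with weights $c(S\mid Z)$ corresponds to estimating $a$ by $\widehat a=\sum_Sc(S\mid Z)H_SZ$, and selection is the case of zero-one weights. For weights that are continuous almost everywhere, the limiting risk is
$$\tau_0^2+{\rm E}_a\{w^{\rm t}(\widehat a-a)\}^2 .$$
The term $\tau_0^2$ is the same for all methods, and we omit it. All our statements concern this experiment. It is exact for linear foci in the normal linear model with known variance.

*2.2. One model or many.* Let $\mathcal F\subset\mathbb R^q$ be a compact class of focus vectors. Unless otherwise stated it is scaled so that $\max_{w\in\mathcal F}|w|=1$, where $|\cdot|$ is the Euclidean norm. A *single fit* is an estimator $\widehat a$, possibly randomised, that is used for every $w\in\mathcal F$. Its worst-case risk is
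$$M(\widehat a)=\sup_{a\in\mathbb R^q}\ \sup_{w\in\mathcal F}\ {\rm E}_a\{w^{\rm t}(\widehat a-a)\}^2 .$$

The wide model has $M=1$, but it never simplifies anything. We therefore require the narrow model to be kept, with a given probability, when it is true. Fix any list of submodels containing the narrow and the wide one. The *price of one model* is
$$R_\alpha(\mathcal F)=\inf\big\{M(H_{\widehat S}Z):\ P_0(\widehat S=\emptyset)\ge1-\alpha\big\}.$$
The selector $\widehat S$ may use the whole class $\mathcal F$, but not the individual focus.

A selector that may use the focus has an easy task. The FIC minimises $\{w^{\rm t}(I-H_S)Z\}^2+2|H_Sw|^2$, and the wide model scores $2|w|^2$. The selected estimate is therefore within $\sqrt2|w|$ of $w^{\rm t}Z$, so its risk is at most
$$(1+\sqrt2)^2<5.83 \tag{2.1}$$
for every focus, list and dimension. When only the narrow and wide models are compared, the FIC keeps a true narrow model with probability $0.843$. Changing the cut-off gives any other level $\alpha$, with risk at most $\{1+\Phi^{-1}(1-\alpha/2)\}^2$. Thus $R_\alpha(\mathcal F)$ shows how much is gained by focussing.

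## 3. The overlap index

*3.1. Definition and first properties.* Put $\|a\|=\|a\|_{\mathcal F}=\max_{w\in\mathcal F}|w^{\rm t}a|$. This is the largest bias of the narrow model over the class. For a probability measure $\pi$ on $\mathbb R^q$, define
$$L_\pi(z)=\int e^{a^{\rm t}z-|a|^2/2}\,\pi({\rm d}a),\qquad \mathcal E(\pi)=\iint e^{a^{\rm t}b}\,\pi({\rm d}a)\,\pi({\rm d}b).$$
Here $L_\pi$ is the density of the mixture $P_\pi=\int P_a\,\pi({\rm d}a)$ with respect to $P_0$, and the *energy* $\mathcal E(\pi)$ equals ${\rm E}_0L_\pi^2$. For $u>0$ the *overlap index* is
$$\Gamma_u(\mathcal F)=\sup\big\{r^2:\ \text{some compactly supported }\pi\text{ on }\{\|a\|\ge r\}\text{ has }\mathcal E(\pi)\le e^u\big\}. \tag{3.1}$$
It measures how much bias a prior can create while two independent draws from it remain nearly orthogonal. The definition involves neither observations nor decision rules, and it applies equally to unscaled classes.

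We need three properties. First,
$$u\max_{w\in\mathcal F}|w|^2\le\Gamma_u,\qquad \Gamma_u\le\Gamma_v\le(v/u)\Gamma_u\quad\text{for }u\le v. \tag{3.2}$$
The first bound comes from a point mass. For the last, multiply $a$ by $\sqrt{u/v}$ and apply Jensen's inequality.

Second,
$$\Gamma_u(\mathcal F_1\cup\dots\cup\mathcal F_k)\le\max_i\Gamma_{u+\log k}(\mathcal F_i). \tag{3.3}$$
To see this, split $\{\|a\|\ge r\}$ into $k$ cells, with $\|a\|_{\mathcal F_i}\ge r$ on the $i$th. If the cells have masses $p_i$ and conditional laws $\pi_i$, then $\mathcal E(\pi)\ge\sum p_i^2\mathcal E(\pi_i)\ge\min_i\mathcal E(\pi_i)/k$.

Third, for any orthogonal projection $H$,
$$\Gamma_u(H\mathcal F)\le\Gamma_u(\mathcal F). \tag{3.4}$$
Indeed $\|a\|_{H\mathcal F}=\|Ha\|_{\mathcal F}$, and $\mathcal E(\pi)=\sum_k|\int a^{\otimes k}{\rm d}\pi|^2/k!$ cannot increase when $a$ is replaced by $Ha$. That the index is finite is seen in Section 4.2.

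*3.2. The price of one model.* From now on write
$$\ell=\log(1/\alpha),\qquad c_\ell=\sqrt2\,(1+3/\sqrt\ell).$$

RESULT 1. *For every $q$, every compact class with $\max|w|=1$, and every $\alpha\le0.158$,*
$$\max\Big\{\frac16,\ 1-\frac2{\sqrt\ell}\Big\}\,\Gamma_\ell(\mathcal F)\ \le\ R_\alpha(\mathcal F)\ \le\ 1+c_\ell^2\,\Gamma_\ell(\mathcal F)\ \le\ 22\,\Gamma_\ell(\mathcal F). \tag{3.5}$$
*For every $\alpha<1$ we also have $R_\alpha(\mathcal F)\ge\frac12(1-\alpha^{1/4})\Gamma_\ell(\mathcal F)$. The lower bounds hold for every single fit with $P_0(\widehat a=0)\ge1-\alpha$, and they do not need the scaling of $\mathcal F$.*

The range in (3.5) includes the level $0.157$ of the two-model FIC. By (3.2), for fixed $\alpha$ a sequence of classes can be served by one model at bounded risk *if and only if* $\Gamma_1(\mathcal F)$ stays bounded. In all other cases the focus-dependent choice in (2.1) is better by an unbounded factor.

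Since $\Gamma_\ell\ge\ell$, we also obtain
$$1-o(1)\le R_\alpha(\mathcal F)/\Gamma_\ell(\mathcal F)\le2+o(1)\qquad\text{as }\alpha\to0,$$
uniformly in $q$ and $\mathcal F$. The constant 2 cannot be lowered. For a single focus, $\Gamma_\ell\le\ell+\log2$ by (4.1) below, while the Neyman–Pearson lemma gives $R_\alpha\ge\sup_rr^2\Phi(\Phi^{-1}(1-\alpha)-r)\sim2\ell$.

The selector behind the upper bound keeps the narrow model when the Bayes factor $L_\pi(Z)$ is below $1/\alpha$, and otherwise takes the wide model. Its prior $\pi$ is determined by the class of foci.

*3.3. A converse to the second moment method.* If a test of $a=0$ has level $\alpha$, the Cauchy–Schwarz inequality gives
$$P_\pi(\text{reject})\le\{\alpha\,\mathcal E(\pi)\}^{1/2}. \tag{3.6}$$
So a set of alternatives is hard to detect if it carries a prior with energy well below $1/\alpha$. The next result says that, after a fixed rescaling, there is no other obstacle.

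RESULT 2. *Let $\Theta\subset\mathbb R^q$ be any non-empty compact set, and let $\alpha\le1/e$. Suppose that $\mathcal E(\pi)>1/\alpha$ for every probability measure $\pi$ on $\Theta$. Then there is a convex acceptance region $A$ with $P_0(A)\ge1-\alpha$ such that*
$$P_{tc_\ell a}(A)\le\Phi\big(-(t-1)\Phi^{-1}(1-\alpha)\big)\qquad\text{for all }a\in\Theta,\ t\ge1. \tag{3.7}$$
*In particular, the test has power at least $\frac12$ throughout $c_\ell\Theta$.*

No convexity, symmetry or product structure is assumed of $\Theta$. A one-point set shows that the limit $\sqrt2$ of $c_\ell$ is best possible.

## 4. Illustrations and applications

*4.1. A finite list of foci.* If $\pi$ lives on a half-space $\{w^{\rm t}a\ge r\}$ with $|w|\le1$, Jensen's inequality gives $\mathcal E(\pi)\ge\exp(|\int a\,{\rm d}\pi|^2)\ge e^{r^2}$. Splitting into $2m$ half-spaces as in (3.3), we find for any $m$ foci that
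$$\Gamma_u\le u+\log(2m). \tag{4.1}$$
For orthonormal foci, the uniform prior on the points $rw_1,\dots,rw_m$ gives $\Gamma_u\ge\log\{1+m(e^u-1)\}$. One model can thus serve predictions for $m$ given individuals at a price of order $\log m$, and for orthogonal predictions this order is necessary.

*4.2. Ellipsoids, and all foci at once.* Let $\mathcal F=\{w:\sum w_j^2/\lambda_j^2\le1\}$ with $1=\lambda_1\ge\dots\ge\lambda_q>0$. Then $\|a\|^2=\sum\lambda_j^2a_j^2$. With $T=\sum\lambda_j^4$ we have
$$\max\{u,\sqrt{2uT}\}\le\Gamma_u\le u+\sqrt{2uT}. \tag{4.2}$$
The two priors below are familiar from minimax testing.

For the lower bound, take $a_j=\pm t\lambda_j$ with independent fair signs and $t^4=2u/T$. The energy is $\prod\cosh(t^2\lambda_j^2)\le e^u$, and $\|a\|^2=\sqrt{2uT}$.

For the upper bound, let $\pi$ be as in (3.1), and let $\nu={\rm N}_q(0,s\,{\rm diag}(\lambda_j^2))$ with $0<s<1$. Then
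$$e^{sr^2}\le({\rm E}_0L_\pi L_\nu)^2\le\mathcal E(\pi)\mathcal E(\nu)\le e^u\prod_j(1-s^2\lambda_j^4)^{-1/2}.$$
Hence $r^2\le u/s+sT/\{2(1-s)\}$. The choice $s/(1-s)=\sqrt{2u/T}$ gives (4.2).

For the class of all foci, $T=q$, so the price has order $\sqrt{q\ell}+\ell$. The same order holds for the profiles $w\in\{\pm q^{-1/2}\}^q$, since the same sign prior applies. For semi-axes $\lambda_j=j^{-s}$, the price stays bounded in $q$ exactly when $s>\frac14$.

*4.3. The distribution function.* Let $g={\rm E}_0\|Z\|$ be the Gaussian width of a class with $\max|w|\le1$. Gaussian concentration gives $P_0(\|Z\|\ge g+x)\le e^{-x^2/2}$. On the other hand, $P_a(\|Z\|\ge r)\ge\frac12$ whenever $\|a\|\ge r$. By (3.6),
$$\Gamma_u\le(g+\sqrt{2u+3})^2. \tag{4.3}$$

Take i.i.d. data and the foci $\Pr\{Y\le y\}$ for all $y$. Up to sign, the vector $w$ consists of the coordinates of the projection of the centred indicator of $\{Y\le y\}$ onto the orthonormalised efficient scores for $\gamma$. So $g$ is at most the expected supremum of the absolute Brownian bridge, which is below 1. By (6.3) below, one model serves the whole distribution function at an absolute risk that is bounded independently of $q$ and of the parametric family.

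*4.4. A necessary entropy condition.* Suppose $\mathcal F$ contains a subclass of $N\ge2$ foci with Gaussian width $g_0$. Then
$$\Gamma_1(\mathcal F)\ge\frac{g_0^2}{3\sqrt{\log(2N)}}. \tag{4.4}$$

To prove this, first consider any compactly supported $\pi$ with $\mathcal E(\pi)\le e$. If $\{\|a\|\ge r\}$ has mass $p>0$, the conditional law has energy at most $e/p^2$. By (3.2), $r^2\le\{1+2\log(1/p)\}\Gamma_1$. Integrating this tail bound gives $\int\|a\|^2{\rm d}\pi\le3\Gamma_1$.

Now divide $\mathbb R^q$ into at most $2N$ cells, according to which signed focus in the subclass maximises $w^{\rm t}z$. Under $P_0$, let the cells have probabilities $p_j>0$ and conditional means $v_j$. Jensen's inequality gives
$$\sum_jp_je^{x^{\rm t}v_j}\le e^{|x|^2/2}\qquad\text{for all }x,$$
and in particular $|v_j|^2\le2\log(1/p_j)$.

Let $\pi$ put mass $p_j$ at $tv_j$, where $t^4=1/\log(2N)$. Then
$$\mathcal E(\pi)\le\sum_jp_je^{t^4|v_j|^2/2}\le\sum_jp_j^{1-t^4}\le(2N)^{t^4}=e .$$
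Also $\int\|a\|\,{\rm d}\pi\ge tg_0$, and (4.4) follows.

Sudakov's inequality says that an $\varepsilon$-separated set of $N$ points has width at least a universal multiple of $\varepsilon\sqrt{\log N}$ (Ledoux and Talagrand, 1991). A bounded price therefore forces the packing numbers of $\mathcal F$ to satisfy $\log N(\varepsilon)=O(\varepsilon^{-4})$. The ellipsoids with $\lambda_j=j^{-s}$ have entropy of order $\varepsilon^{-1/s}$ as $q\to\infty$, so the exponent 4 cannot be lowered.

## 5. Further developments

*5.1. Averaging and shrinkage.* Ridge estimators and smooth model averages never return the narrow fit exactly. For them the natural requirement is a reduction of risk at the narrow model. For $0<\rho<1$, let $R^*_\rho(\mathcal F)$ be the infimum of $M(\widehat a)$ over all single fits with
$${\rm E}_0(x^{\rm t}\widehat a)^2\le\rho|x|^2\qquad\text{for all }x\in\mathbb R^q. \tag{5.1}$$

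RESULT 3. *For every $q$, every compact class with $\max|w|=1$, and every $0<\rho<1$,*
$$\frac{(1-\sqrt\rho)^2}{4\{\log_2(4q)\}^2}\,\Gamma_1(\mathcal F)\ \le\ R^*_\rho(\mathcal F)\ \le\ 22\log(7/\rho^2)\,\Gamma_1(\mathcal F).$$

So for fixed $\rho$, no averaging, penalisation or Bayesian method satisfying (5.1) improves on the best selector by more than a squared logarithm, unless it uses the individual focus.

One logarithm can really be gained. For the $q$ coordinate foci, $\Gamma_1\ge\log q$. Yet coordinatewise soft thresholding, at a level depending only on $\rho$, satisfies (5.1) with $M$ bounded.

*5.2. A few models.* One might choose one model for means, another for variances, and so on. Suppose $\mathcal F$ is covered in advance by $k$ compact subclasses, each with its own selector of level $\alpha\le0.158$. By (3.2), (3.3) and Result 1, the worst risk over the foci is at least
$$\frac{\Gamma_\ell(\mathcal F)}{6\,(1+\ell^{-1}\log k)} .$$
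For fixed $\alpha$, a bounded risk like that in (2.1) therefore needs a number of selectors at least exponential in $\Gamma_\ell(\mathcal F)$.

*5.3. Longer lists.* The upper bound in Result 1 uses two models only. Intermediate models can be admitted at the same order of price, by splitting the information as in Rasines and Young (2023). With $U\sim{\rm N}_q(0,I)$ independent of $Z$, the vectors $Z_1=Z+U$ and $Z_2=Z-U$ are independent ${\rm N}_q(a,2I)$.

Let any rule propose a submodel $S$ from $Z_1$. For $\alpha\le0.158$ and $r^2>\Gamma_\ell(\mathcal F)$, let $A_S$ be the region in (6.3) for the class $(I-H_S)\mathcal F$. It exists by (3.4); if this class is $\{0\}$, take $A_S=\mathbb R^q$. Keep $S$ if $Z_2/\sqrt2\in A_S$, take the wide model otherwise, and fit the chosen model to $Z_2$.

The check depends on $Z_2$ only through $(I-H_S)Z_2$. A correct proposal, meaning one with $H_Sa=a$, is therefore kept with probability at least $1-\alpha$. Given $Z_1$, the error $w^{\rm t}H_S(Z_2-a)$ is centred and independent of $(I-H_S)Z_2$. By (6.3), the risk is at most $2+2c_\ell^2r^2$. For $r^2$ close to $\Gamma_\ell(\mathcal F)$ this is below $44\,\Gamma_\ell(\mathcal F)$, whatever the list and the proposing rule.

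*5.4. What remains open.* We have not closed the gap between one and two logarithms in Section 5.1. The prior used by the selector solves a concave maximisation problem, but we give no efficient algorithm for finding it or for evaluating its Bayes factor. Finally, our constants are uniform in $q$ within the limit experiment. Outside the normal linear model, letting $q$ grow with $n$ would require a separate approximation argument.

## 6. Proofs of the three results

We use Ehrhard's (1983) inequality: for non-empty convex sets $A,B\subset\mathbb R^q$ and $0<s<1$,
$$\Phi^{-1}\{P_0(sA+(1-s)B)\}\ge s\,\Phi^{-1}\{P_0(A)\}+(1-s)\,\Phi^{-1}\{P_0(B)\}.$$

*6.1. A lemma on likelihood ratios.* For a one-point alternative, the medians of the log-likelihood ratio under the null and the alternative are opposite numbers. One side of this symmetry survives, approximately, for all mixtures.

LEMMA. *Let $\nu$ be a compactly supported probability measure other than the point mass at zero, and let $v\ge0$. If*
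$$P_\nu(\log L_\nu\le v)\ge\tfrac12\quad\text{and}\quad P_0(\log L_\nu\le-d)\ge\tfrac12,$$
*then $d\le(\sqrt v+2)^2$.*

*Proof.* The function $y=\log L_\nu$ is convex, real analytic and non-constant. It is therefore unbounded above, and its distribution under $P_0$ has no atoms. By Ehrhard's inequality, $x\mapsto\Phi^{-1}\{P_0(y\le x)\}$ is a concave increasing bijection from $(\inf y,\infty)$ onto $\mathbb R$. Its inverse $h$ is convex and increasing. Under $P_0$, $y$ has the law of $h(X)$ with $X$ standard normal.

If $s$ is the slope of a supporting line of $h$ at $x$, then
$$1={\rm E}\,e^{h(X)}\ge\exp\{h(x)-sx+s^2/2\}.$$
Hence $h(x)\le x^2/2$ for all $x$. This preliminary bound is known; see Gozlan, Madiman, Roberto and Samson (2017).

Suppose that $d>(\sqrt v+2)^2$, and put $m=\sqrt{2d}$. By assumption $h(0)\le-d$, and we have just shown that $h(m)\le d$. Convexity gives $h(x)\le mx-d$ on $[0,m]$. Moreover, $h(x)\le-d$ for $x<0$, and $mx-d>v$ for $x>m$. Treating these three ranges separately,
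$$P_\nu(y\le v)={\rm E}\big[e^{h(X)}1\{h(X)\le v\}\big]\le\tfrac12e^{-d}+{\rm E}\min(e^{mX-d},e^v).$$
Bound the minimum by $e^{s(mX-d)+(1-s)v}$ with $s=(d+v)/(2d)$. The last expectation is then at most
$$\exp\Big\{-\frac{(d-v)^2}{4d}\Big\}\le\exp\Big\{-\frac{(\sqrt d-\sqrt v)^2}4\Big\}<e^{-1}.$$
So $P_\nu(y\le v)<\frac12e^{-4}+e^{-1}<\frac12$, a contradiction. ■

*6.2. Proof of Result 2.* The hypothesis implies $0\notin\Theta$. Write $c=c_\ell$ and $\eta=3/\sqrt\ell$, so that $c^2=2(1+\eta)^2$.

*The prior.* The functional $\pi\mapsto{\rm E}_0\min(L_\pi,e^\ell)$ is weakly continuous on the probability measures on the compact set $c\Theta$. Let $\pi$ maximise it, and put
$$A=\{z:L_\pi(z)<e^\ell\}.$$
This set is convex, and $P_0(A)\ge1-\alpha$ by Markov's inequality. The set $\{L_\pi=e^\ell\}$ is null, because $L_\pi$ is analytic and has mean 1.

Differentiate the functional along $(1-s)\pi+s\delta_a$ at $s=0$. The difference quotients are dominated by $L_\pi+L_{\delta_a}$, so
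$$P_a(A)\le P_\pi(A)\qquad\text{for all }a\in c\Theta. \tag{6.1}$$
Since $P_\pi(A)$ is the $\pi$-average of the left side, equality holds for $\pi$-almost every $a$.

We claim that $P_\pi(A)\le\frac12$. Suppose not. Then $P_a(A)>\frac12$ for $\pi$-almost every $a$.

*The overlap has an exponential tail.* Fix such an $a$, and a real $t$ for which $B=\{b:a^{\rm t}b\ge t\}$ has mass $\varepsilon=\pi(B)>0$. Let $\nu$ be $\pi$ conditioned on $B$, and put $v=\ell+\log(1/\varepsilon)$. Since $\varepsilon L_\nu\le L_\pi$, we have $\log L_\nu\le v$ on $A$. We use this twice.

First, $P_b(A)>\frac12$ for $\nu$-almost every $b$. Hence
$$P_\nu(\log L_\nu\le v)\ge\tfrac12 .$$

Second, the definition of $B$ gives, for every $z$,
$$L_\nu(a+z)=\int e^{a^{\rm t}b}\,e^{b^{\rm t}z-|b|^2/2}\,\nu({\rm d}b)\ge e^tL_\nu(z).$$
Under $P_0$, the point $a+Z$ lies in $A$ with probability greater than $\frac12$. Hence
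$$P_0(\log L_\nu\le v-t)\ge\tfrac12 .$$

The lemma now yields $t-v\le(\sqrt v+2)^2$. Using $2\sqrt v\le\eta v+1/\eta$, we obtain $t/2\le(1+\eta)v+2+1/\eta$, and therefore
$$\frac t{c^2}\le\frac{\ell+\log(1/\varepsilon)}{1+\eta}+\frac1\eta. \tag{6.2}$$

*The energy is small.* Put $x_0=\exp\{\ell/(1+\eta)+1/\eta\}$. Inequality (6.2) says that
$$\pi\{b:e^{a^{\rm t}b/c^2}\ge x\}\le(x_0/x)^{1+\eta}\qquad\text{for all }x>0.$$
Integration over $x$ gives $\int e^{a^{\rm t}b/c^2}\pi({\rm d}b)\le x_0(1+1/\eta)$. Integrating also over $a$,
$$\log\iint e^{a^{\rm t}b/c^2}\,\pi({\rm d}a)\,\pi({\rm d}b)\le\frac\ell{1+\eta}+\frac2\eta\le\ell .$$
The last step uses $\ell\eta^2=9\ge2(1+\eta)$, which holds because $\ell\ge1$. The law of $a/c$ is thus a probability measure on $\Theta$ with energy at most $1/\alpha$. This contradicts the hypothesis, and the claim is proved.

*The power.* By (6.1), $P_{ca}(A)\le\frac12$ for all $a\in\Theta$. Ehrhard's inequality, applied to translates of $A$, shows that $t\mapsto\Phi^{-1}\{P_{tca}(A)\}$ is concave. It is at least $\Phi^{-1}(1-\alpha)$ at $t=0$ and at most $0$ at $t=1$. This gives (3.7). ■

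*6.3. Proof of Result 1.* For the lower bounds, let $0<v<\ell$, and let $\pi$ live on $\{\|a\|\ge r\}$ with $\mathcal E(\pi)\le e^{\ell-v}$. By (3.6), $P_\pi(\widehat a\ne0)\le e^{-v/2}$. So some $a$ with $\|a\|\ge r$ has $P_a(\widehat a=0)\ge1-e^{-v/2}$. At this $a$, the focus attaining $\|a\|$ has risk at least $r^2(1-e^{-v/2})$. By (3.2),
$$M(\widehat a)\ge(1-e^{-v/2})\,\Gamma_{\ell-v}\ge(1-e^{-v/2})(1-v/\ell)\,\Gamma_\ell .$$
The choice $v=\ell/2$ gives the factor $\frac12(1-\alpha^{1/4})$, which exceeds $\frac16$ for $\alpha\le0.158$. The choice $v=\sq\ell$ is allowed for $\ell>1$ and gives a factor of at least $1-2/\sqrt\ell$.

For the upper bound, we show that for any compact class, any $r^2>\Gamma_\ell$ and any $\alpha\le0.158$, there is a convex set $A$ with
$$P_0(A)\ge1-\alpha,\qquad\sup_a\|a\|^2P_a(A)\le c_\ell^2r^2. \tag{6.3}$$
The set depends only on the projection of $Z$ onto the span of the class.

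Work in that span, where $\Theta=\{a:\|a\|=r\}$ is compact. By the definition of $\Gamma_\ell$, every prior on $\Theta$ has energy above $e^\ell$. Take $A$ from Result 2. The bound in (6.3) is immediate when $\|a\|\le c_\ell r$. If $\|a\|=tc_\ell r$ with $t\ge1$, then (3.7) and $\Phi^{-1}(1-\alpha)\ge1$ give
$$\|a\|^2P_a(A)\le c_\ell^2r^2\,t^2\Phi(1-t)\le c_\ell^2r^2 .$$
Here $t^2\Phi(1-t)\le1$ follows from $\Phi(1-t)\le0.5-0.34(t-1)$ on $[1,2]$, by convexity, and from Mills' inequality for $t\ge2$.

Select the narrow model on $A$ and the wide model elsewhere. The risk for $w\in\mathcal F$ is
$$(w^{\rm t}a)^2P_a(A)+{\rm E}_a\big[\{w^{\rm t}(Z-a)\}^21\{Z\notin A\}\big]\le c_\ell^2r^2+1 .$$
Now let $r^2$ decrease to $\Gamma_\ell$. Finally, $\ell>1.84$ implies $c_\ell^2<20.7$ and $1\le0.55\,\Gamma_\ell$, which gives the constant 22. ■

*6.4. Proof of Result 3.* For the upper bound, use the selector just constructed, with $\alpha=\rho^2/7$. For a unit vector $x$, the Cauchy–Schwarz inequality gives
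$${\rm E}_0\big[(x^{\rm t}Z)^21\{Z\notin A\}\big]\le\sqrt{3\alpha}\le\rho .$$
So (5.1) holds, and $R^*_\rho\le22\,\Gamma_\ell\le22\,\ell\,\Gamma_1$.

The lower bound isolates the linear term of a Hermite expansion by Bernstein's inequality, a device due to Pisier (1980). Let $\widehat a$ satisfy (5.1) with $C=M(\widehat a)<\infty$. Replacing it by its conditional expectation given $Z$, we may assume that it is not randomised. We have $C\ge1$, since $\mathcal F$ contains a unit vector and the minimax risk for a normal mean is 1.

Put $m(a)={\rm E}_a\widehat a$ and $G={\rm E}_0\widehat aZ^{\rm t}$. Then $G$ is the derivative of $m$ at zero, and (5.1) shows that its operator norm is at most $\sqrt\rho$.

Take a compactly supported $\pi$ on $\{\|a\|\ge r\}$ with $\mathcal E(\pi)\le e$. Choose measurably $w(a)\in\mathcal F\cup(-\mathcal F)$ with $w(a)^{\rm t}a\ge r$. Write the polar decomposition
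$$\int w(a)\,a^{\rm t}\,\pi({\rm d}a)=DO,$$
with $D$ positive semidefinite and $O$ orthogonal. Then ${\rm Tr}\,D\ge{\rm Tr}(DO)\ge r$. Define
$$\phi(t)=\int w(a)^{\rm t}\{tOa-m(tOa)\}\,\pi({\rm d}a).$$
Every bias is at most $\sqrt C$ in absolute value, so $|\phi(t)|\le\sqrt C$ for real $t$. Also
$$\phi'(0)={\rm Tr}\,D-{\rm Tr}(GD)\ge(1-\sqrt\rho)\,r. \tag{6.4}$$

Next use the Hermite expansion
$$\int w(a)\,e^{t(Oa)^{\rm t}z-t^2|a|^2/2}\,\pi({\rm d}a)=\sum_{k\ge0}t^kV_k(z),$$
where $V_k$ lies in the $k$th Gaussian chaos. Orthogonality gives
$$\sum_k{\rm E}_0|V_k|^2=\iint w(a)^{\rm t}w(b)\,e^{a^{\rm t}b}\,\pi({\rm d}a)\,\pi({\rm d}b)\le e .$$
We have $\phi(t)=t\,{\rm Tr}\,D-\sum_kt^k\,{\rm E}_0\widehat a^{\rm t}V_k$. Decomposing $\widehat a$ into its chaos components and using ${\rm E}_0|\widehat a|^2\le q$, we get
$$\sum_k|{\rm E}_0\widehat a^{\rm t}V_k|\le\sqrt{eq}.$$

Let $n=\lfloor\frac12\log_2(4q)\rfloor\ge1$, and let $\phi_n$ be the Taylor polynomial of $\phi$ of degree $n$. On $[-\frac12,\frac12]$,
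$$|\phi_n|\le\sqrt C+2^{-n-1}\sqrt{eq}\le\sqrt C+1\le2\sqrt C .$$
Bernstein's inequality for a polynomial of degree $n$ on this interval is $|\phi_n'(0)|\le2n\max|\phi_n|$. With (6.4) this gives
$$(1-\sqrt\rho)\,r\le4n\sqrt C\le2\log_2(4q)\sqrt C .$$
Letting $r^2$ increase to $\Gamma_1$ completes the proof. ■
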